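# Moving fairness floors in two-player zero-sum games with bandit feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player zero-sum games with bandit feedback in which the payoff matrix is fixed but the minimum-play fairness floors change over time. A constant floor allows regret of order $\sqrt T$, while treating a moving floor as a drifting game gives $T^{2/3}$. We determine the minimax regret up to a factor $\sqrt{\log T}$, jointly in the horizon, the numbers of actions, and the distance travelled by the floors. If the floors have $d$ degrees of freedom and travel at most unit distance, and the opponent has many actions, the dependence on the horizon is
$$\widetilde\Theta\Big(T^{\frac{2^{d+1}-1}{3\cdot 2^d-1}}\Big).$$
This is $T^{3/5}$ for a single fairness level, $T^{7/11}$ when each player has its own level, and $T^{15/23}$ for three levels. The main tool is a geometric theorem. Along any unit-length schedule of floors, $O(\varepsilon^{-(1-2^{-d})})$ strategies suffice to interpolate an $\varepsilon$-optimal fair strategy in every round, whatever the size of the game. Our algorithms respect the floor in every round and run in polynomial time for a fixed number of groups.

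## 1 Introduction

Minimum-play constraints keep a learner from neglecting any of the groups that its actions serve. Akash and Gajane (2026) introduced them into two-player zero-sum games (TPZSGs) with bandit feedback. In their model, each of the $m$ rows of an unknown $m\times\ell$ matrix $A$ must receive probability at least $\alpha/m$. They show that the constrained game is an ordinary game on a modified matrix $\widetilde A$, and extend this reduction to a second floor $\beta$ on the columns. They also observe that their worst-case regret bound does not depend on $\alpha$.

Their fairness level is fixed throughout play. A quota, however, may be phased in gradually or revised separately for different groups. We therefore ask: *what does it cost to learn while the floor moves?* In our model, the current floors are announced in each round, and the learner competes with the value of the game under those floors.

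Two existing methods apply. Optimism estimates every entry and has regret $\widetilde O(\sqrt{m\ell T})$ (O'Donoghue et al., 2021), which is weak when the opponent has many actions. Alternatively, floors that travel a distance $L$ produce matrices $\widetilde A_t$ of total variation $O(L)$. Restarting a bandit algorithm, as in Besbes et al. (2014), then gives $\widetilde O(\sqrt{mT}+(mL)^{1/3}T^{2/3})$. We show that the true rate for large games lies strictly between the stationary and drifting rates, and depends on how many fairness levels can move.

**Technical approach.** Changing a floor changes what it costs each player at the margin. After smoothing, these shadow prices form a bounded monotone map of the floors. Its derivative defines ellipsoids on which near-optimal strategies can be interpolated. We count the disjoint ellipsoids that a short path can visit by comparing volumes at scales $\varepsilon M,\varepsilon M^2,\varepsilon M^4,\ldots$ for a suitable $M$. This repeated squaring produces the exponent $1-2^{-d}$. A grid with the same hierarchy of scales gives the lower bound.

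**Contributions.**

1. We determine the minimax fair regret for every path length, for one-sided, two-sided and group-specific floors (Theorem 1).
2. We bound the number of strategies needed along a schedule, independently of $m$ and $\ell$ (Theorem 2). This yields the algorithm `Fair-Track` (Theorem 3).
3. We prove a matching lower bound, valid even when the schedule and the opponent's mixed strategies are known in advance (Theorem 4).

## 2 Problem setup

### 2.1 Fairness floors

Let $A\in[0,1]^{m\times\ell}$. The rows are partitioned into nonempty groups $I_1,\dots,I_a$ and the columns into nonempty groups $J_1,\dots,J_b$. Put $n=a+b$. We write $\Delta_k$ for the probability simplex in $\mathbb R^k$, $\|\cdot\|$ for the Euclidean norm, and $|\cdot|$ for the $\ell_1$ norm of a vector. A vector $\alpha$ is *admissible* if $\alpha\ge0$ and $|\alpha|\le1$.

**Definition 1 (Fair strategies and fair value).** For admissible $\alpha\in\mathbb R^a$, let
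$$\mathcal F_\alpha=\{p\in\Delta_m:\ p_i\ge\alpha_g/|I_g|\text{ for all }g\text{ and }i\in I_g\}.$$
Define $\mathcal G_\beta\subseteq\Delta_\ell$ in the same way for admissible $\beta\in\mathbb R^b$. The fair value at $\theta=(\alpha,\beta)$ is
$$V(\theta)=\max_{p\in\mathcal F_\alpha}\min_{q\in\mathcal G_\beta}p^\top Aq.$$

Let $u_g$ be uniform on $I_g$. As in Akash and Gajane (2026), the elements of $\mathcal F_\alpha$ are the vectors
$$P(\alpha,\widetilde p):=\sum_g\alpha_gu_g+(1-|\alpha|)\widetilde p,\qquad\widetilde p\in\Delta_m.$$
We call $(1-|\alpha|)\widetilde p$ the *free mass*.

**Assumption 1 (Possible floors).** The floors lie in a known convex set $\Theta\subset\mathbb R^n$ of admissible pairs. It has dimension $d\ge1$ and contains a point with $|\alpha|<1$ and $|\beta|<1$.

**Example 1.** Take $a=b=1$. The one-sided model of Akash and Gajane is $\Theta=[0,1]\times\{0\}$, with $d=1$. A common level $\alpha=\beta$ also has $d=1$. Separate levels give $\Theta=[0,1]^2$, with $d=2$. Independent one-sided floors for $a$ row groups have $d=a$.

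### 2.2 Schedules and fair regret

A *schedule of length at most $L$* is a sequence $\theta_t=(\alpha_t,\beta_t)\in\Theta$, fixed before play, with $\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le L$. The learner knows $T$ and $L$.

In round $t$, the learner sees $\theta_t$ and chooses $p_t\in\mathcal F_{\alpha_t}$. The opponent knows $A$, the history and $p_t$, and chooses $q_t\in\mathcal G_{\beta_t}$. Actions $i_t\sim p_t$ and $j_t\sim q_t$ are drawn independently. The learner observes both actions and a reward $r_t\in[0,1]$ with conditional mean $A(i_t,j_t)$.

**Definition 2 (Fair regret).**
$$R_T^{\rm fair}=\sum_{t=1}^TV(\theta_t)-\mathbb E\sum_{t=1}^TA(i_t,j_t).$$
The minimax regret $\mathfrak R_T(L)$ is the infimum over learners of the supremum of $R_T^{\rm fair}$ over matrices, reward laws, opponents and schedules of length at most $L$.

### 2.3 The minimax rate

Throughout, $C$ denotes a constant depending only on $a,b$, and $c>0$ a constant depending only on $a,b,\Theta$. Their values may change between occurrences.

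For $0<\varepsilon\le1$, set
$$\Lambda=\max\{1,L/\varepsilon\},\qquad K(\varepsilon)=\min_{j\in\{0,\dots,d\}}\Lambda^{1-2^{-j}}\,\varepsilon^{-(d-j)2^{-j-1}}.\tag{1}$$
The function $K$ is continuous and nonincreasing, and $K(1)=1$. Hence, for $T\ge m$, there is a unique $\varepsilon_\star\in[\sqrt{m/T},1]$ with
$$T\varepsilon_\star^2=mK(\varepsilon_\star).\tag{2}$$

**Theorem 1 (Minimax fair regret).** Under Assumption 1, let $T\ge m\ge4a(d+4)$, $\ell\ge4b$ and $L\ge0$. Then
$$c\min\{\sqrt{m\ell T},\,T\varepsilon_\star\}\ \le\ \mathfrak R_T(L)\ \le\ C\sqrt{\log T}\,\min\{\sqrt{m\ell T},\,T\varepsilon_\star\}.$$

The upper bound is proved in Section 4 and the lower bound in Section 5. Appendix A solves (2), with the following consequences.

**Corollary 1 (Large games).** Suppose in addition that $\ell\ge K(\varepsilon_\star)$. Up to constants and a factor $\sqrt{\log T}$, the minimax regret is as follows.

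| Setting | $\mathfrak R_T(L)$ |
|---|---|
| $d=1$ | $\sqrt{mT}+m^{2/5}\min\{L,1\}^{1/5}T^{3/5}$ |
| $d=2$ | $\sqrt{mT}+\min\big\{m^{4/11}\min\{L^3,L^2\}^{1/11}T^{7/11},\ m^{1/3}T^{2/3}\big\}$ |
| $L=1$ | $m^{\gamma}T^{1-\gamma}$, where $\gamma=1/(3-2^{-d})$ |
| Unrestricted schedules | $m^{2/(d+4)}T^{(d+2)/(d+4)}$ |

**Remark 1 (The role of $\ell$).** For fixed $m$ and $\ell$, the rate is eventually $\sqrt{m\ell T}$. Corollary 1 gives the best guarantees that are uniform in $\ell$. For $L=1$, its hypothesis holds whenever $\ell\ge(T/m)^{1/3}$.

## 3 Fair strategies along a schedule

Fix $A$ and $\varepsilon\in(0,1]$. This section involves no learning.

### 3.1 Interpolating fair strategies

Define $U(p)\in[0,1]^{b+1}$ by
$$U_0(p)=\min_jp^\top Ae_j,\qquad U_g(p)=\frac1{|J_g|}\sum_{j\in J_g}p^\top Ae_j\quad(1\le g\le b).$$
Each coordinate is concave in $p$. With $\bar\beta=(1-\sum_g\beta_g,\ \beta)$, we have
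$$\min_{q\in\mathcal G_\beta}p^\top Aq=\langle\bar\beta,U(p)\rangle.$$
Since $P(\alpha,\widetilde p)-P(\alpha',\widetilde p)=\sum_g(\alpha_g-\alpha_g')(u_g-\widetilde p)$, we also have
$$\|U(P(\alpha,\widetilde p))-U(P(\alpha',\widetilde p))\|_\infty\le|\alpha-\alpha'|.\tag{3}$$

**Definition 3 (Tables).** A *table* is a list $(\alpha^k,y^k)_{k=1}^{n+2}$, where $\alpha^k\in\mathbb R^a$ is admissible, $y^k\in[0,1]^{b+1}$, and all coordinates are integer multiples of $\varepsilon$. For $\theta=(\alpha,\beta)\in\Theta$, put
$$\underline V(\theta)=\max_{\lambda\in\Delta_{n+2}}\Big\{\sum_k\lambda_k\langle\bar\beta,y^k\rangle-\Big|\alpha-\sum_k\lambda_k\alpha^k\Big|\Big\}.\tag{4}$$
Choose a maximizer $\lambda$ by a fixed rule. Define $\pi(\theta)\in\Delta_{n+2}$ by $\pi_k(\theta)\propto\lambda_k(1-|\alpha^k|)$, taking $\pi(\theta)=\lambda$ if all these products vanish.

The weights $\pi(\theta)$ can be computed from the table without knowing $A$.

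**Lemma 1 (Interpolation).** Suppose $\widetilde p^k\in\Delta_m$ and $y^k\le U(P(\alpha^k,\widetilde p^k))$ for every $k$. Then $P(\alpha,\sum_k\pi_k(\theta)\widetilde p^k)$ earns at least $\underline V(\theta)$ against every $q\in\mathcal G_\beta$.

*Proof.* Put $\alpha'=\sum_k\lambda_k\alpha^k$ and $\widetilde p=\sum_k\pi_k(\theta)\widetilde p^k$. Then $P(\alpha',\widetilde p)=\sum_k\lambda_kP(\alpha^k,\widetilde p^k)$, so concavity gives $U(P(\alpha',\widetilde p))\ge\sum_k\lambda_ky^k$. Apply (3) and average the coordinates with the probability vector $\bar\beta$. ∎

### 3.2 A local metric on the floors

We encode the available guarantees in a convex body of dimension $n+1$. Let $\mathcal K$ consist of the pairs
$$(x,y)\in[-1,2]^a\times[-2a-1,1]^{b+1}$$
for which some admissible $\alpha$ and some $p\in\mathcal F_\alpha$ satisfy
$$y\le U(p)-|x-\alpha|\mathbf 1.\tag{5}$$
These constraints are jointly convex in $(x,y,\alpha,p)$, and $\mathcal K$ is compact and convex. Taking $\alpha=0$ shows that
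$$[-1,2]^a\times[-2a-1,-2a]^{b+1}\subseteq\mathcal K.\tag{6}$$

We use the existence of a self-concordant barrier (Nesterov and Nemirovskii, 1994, Theorems 2.1.1 and 2.5.1 and Proposition 2.3.2). There is a $C^3$ function $\Phi$ on the interior of $\mathcal K$ that has positive definite Hessian and tends to infinity at the boundary. With $\|v\|_X^2=v^\top\nabla^2\Phi(X)v$, it has the following properties at every interior point $X$.

- **(B1)** If $\|X'-X\|_X\le1$, then $X'\in\mathcal K$.
- **(B2)** If $\|X'-X\|_X\le\frac12$, then $\frac14\nabla^2\Phi(X)\preceq\nabla^2\Phi(X')\preceq4\nabla^2\Phi(X)$.
- **(B3)** $\langle\nabla\Phi(X),X'-X\rangle\le\nu$ for all $X'\in\mathcal K$, where $\nu$ depends only on $n$.

Let $\Omega=\operatorname{aff}\Theta\cap(-\frac12,\frac32)^n$, and let $\mathcal T$ be the $d$-dimensional linear space parallel to $\operatorname{aff}\Theta$. For $\theta=(\alpha,\beta)\in\Omega$, define
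$$y(\theta)=\arg\max_y\{\langle\bar\beta,y\rangle-\varepsilon\Phi(\alpha,y)\},\qquad X(\theta)=(\alpha,y(\theta)).$$

**Lemma 2 (Smoothed shadow prices).** There are a $C^1$ map $\omega:\Omega\to\mathcal T$ and inner-product norms $\|\cdot\|_\theta\ge\|\cdot\|$ on $\mathcal T$ with the following properties.

(i) $\langle\bar\beta,y(\theta)\rangle\ge V(\theta)-\nu\varepsilon$ for $\theta\in\Theta$.

(ii) $\|\omega(\theta)\|\le C$ and $\langle v,D\omega(\theta)v\rangle=\varepsilon\|v\|_\theta^2$ for $\theta\in\Omega$ and $v\in\mathcal T$.

(iii) If $\theta,\theta'\in\Omega$ and $\|\theta'-\theta\|_\theta\le\frac1{10}$, then
$$\|X(\theta')-X(\theta)\|_{X(\theta)}\le4\|\theta'-\theta\|_\theta,\qquad\tfrac12\|\cdot\|_\theta\le\|\cdot\|_{\theta'}\le2\|\cdot\|_\theta.$$

The proof differentiates the optimality condition for $y(\theta)$ and is given in Appendix B.

### 3.3 Packing along a schedule

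For $z\in\Theta$, write $E(z,s)=\{z+v:v\in\mathcal T,\ \|v\|_z\le s\}$. This ellipsoid lies in $\Omega$ when $s<\frac12$. Let
$$h_1(z)\le\dots\le h_d(z)\le1$$
be the semi-axes of $E(z,1)$. Put $\rho=1/(100(n+1)^2)$. A finite set $Z\subseteq\Theta$ is a *packing* if the ellipsoids $E(z,\rho)$, $z\in Z$, are disjoint.

**Lemma 3 (Volume comparison at scale $R$).** For $0<R\le1$, define
$$\psi_R(h)=\begin{cases}h/R+\varepsilon/h,&h<R,\\1,&h\ge R.\end{cases}$$
Every packing $Z$ of Euclidean diameter at most $2R$ satisfies
$$\sum_{z\in Z}\prod_{i=1}^d\psi_R(h_i(z))\le C.$$

*Proof.* Consider $\Psi(\theta)=\theta/R+\omega(\theta)$. By Lemma 2(ii), its derivative has positive definite symmetric part. Hence $\Psi$ is injective on the convex set $\Omega$.

If $S$ is positive definite and $N$ is skew-symmetric, then $\det(S+N)\ge\det S$. Indeed, the nonzero eigenvalues of $S^{-1/2}NS^{-1/2}$ form purely imaginary conjugate pairs. Together with Lemma 2(iii), this gives
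$$\det D\Psi\ge4^{-d}\prod_i\Big(\frac1R+\frac{\varepsilon}{h_i(z)^2}\Big)\quad\text{on }E(z,\rho).$$

Let $E_z\subseteq E(z,\rho)$ have the same center and principal directions, with semi-axes $\rho\min\{h_i(z),R\}$. By change of variables,
$$\operatorname{vol}\Psi(E_z)\ge\frac1C\prod_i\min\{h_i(z),R\}\Big(\frac1R+\frac{\varepsilon}{h_i(z)^2}\Big)\ge\frac1C\prod_i\psi_R(h_i(z)).$$
The sets $E_z$ are disjoint and lie in a common ball of radius $3R$. Since $\omega$ is bounded, their disjoint images lie in a ball of radius $C$. Summing the volumes proves the lemma. ∎

**Proposition 1 (Packing bound).** Every packing $Z$ contained in a schedule of length at most $L$ has at most $CK(\varepsilon)$ points.

*Proof.* For each $R$, the schedule splits into at most $1+L/R$ pieces of diameter at most $R$. Since $\psi_\varepsilon\ge1$, Lemma 3 with $R=\varepsilon$ gives $|Z|\le C\Lambda$.

Fix $j\in\{0,\dots,d\}$ and put
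$$B=\varepsilon^{-(d-j)/2},\qquad M=(\Lambda/B)^{2^{-j}}.$$
The $j$th term of (1) equals $\Lambda/M=BM^{2^j-1}$. We show that $|Z|\le C\Lambda/M$. This is already known if $M\le1$, so assume $M>1$.

Set $R_i=\varepsilon M^{2^{i-1}}$ for $1\le i\le j$. At every scale $R$,
$$h\le R_i\quad\Longrightarrow\quad\psi_R(h)\ge\min\{1,\varepsilon/h\}\ge M^{-2^{i-1}}.\tag{7}$$
For $1\le i\le j$, let $Z_i$ contain the points for which $i$ is the first index with $h_i(z)>R_i$. Let $Z_0$ contain the remaining points.

*Points with a long axis.* Suppose $Z_i$ is nonempty for some $i\ge1$. Then $R_i<1$, and we use Lemma 3 with $R=R_i$. For $z\in Z_i$, the factors with indices $i,\dots,d$ equal $1$. By (7), the other factors have product at least $M^{-(2^{i-1}-1)}$. Summing over the pieces of the schedule gives
$$|Z_i|\le CM^{2^{i-1}-1}\big(1+\Lambda M^{-2^{i-1}}\big)\le2C\Lambda/M,$$
where we used $M^{2^{i-1}}\le M^{2^j}\le\Lambda$.

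*Remaining points.* The set $\Theta$ has diameter at most $2$, so Lemma 3 applies to $Z_0$ with $R=1$. By (7), the first $j$ factors have product at least $M^{-(2^j-1)}$. Each other factor is at least $\sqrt\varepsilon$. Thus $|Z_0|\le CBM^{2^j-1}=C\Lambda/M$.

Add these bounds and minimize over $j$. ∎

### 3.4 A small family of local rules

The ellipsoids depend on the unknown matrix. We now replace them by sets from a fixed finite family.

Lemma 3, applied to one point with $R=\varepsilon$, gives $h_1(z)\ge\varepsilon/C_1$ for a constant $C_1=C_1(a,b)$. Fix a Euclidean $(\rho\varepsilon/C_1)$-net of $\Omega$ with at most $C\varepsilon^{-d}$ points. It is a $\rho$-net in $\|\cdot\|_z$ for every $A$ and every $z\in\Theta$.

A *net simplex* is the convex hull of $d+1$ net points. A *region* is a net simplex with at most $(4/\rho)^d$ other net simplices removed. The families of regions and tables do not depend on $A$, and each has at most $(2/\varepsilon)^C$ members.

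**Theorem 2 (Few strategies cover a schedule).** For every $A$, every schedule of length at most $L$ is covered by at most $CK(\varepsilon)$ disjoint regions with the following property. Each region has a table and vectors $\widetilde p^1,\dots,\widetilde p^{n+2}\in\Delta_m$ such that
$$\min_{q\in\mathcal G_\beta}P\Big(\alpha,\sum_k\pi_k(\theta)\widetilde p^k\Big)^{\!\top}Aq\ \ge\ V(\theta)-C\varepsilon$$
for every $\theta=(\alpha,\beta)\in\Theta$ in that region.

*Proof.* *Step 1 (Covering).* Let $Z$ be a maximal packing within the schedule. Each $E(\theta_t,\rho)$ meets $E(z,\rho)$ for some $z\in Z$. Apply Lemma 2(iii) from both centers to a common point. The norms at $\theta_t$ and $z$ then differ by a factor of at most $4$, so $\theta_t\in E(z,5\rho)$.

Take a simplex centered at $z$ that is regular in $\|\cdot\|_z$, with inradius $6\rho$ and circumradius $6d\rho$. Move each vertex by at most $\rho$ in this norm to a net point. Comparing support functions shows that the resulting net simplex $\Sigma_z$ satisfies
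$$E(z,5\rho)\subseteq\Sigma_z\subseteq E(z,s),\qquad s:=(6d+1)\rho\le\frac1{10(n+1)}.$$
These simplices cover the schedule, and Proposition 1 bounds their number.

*Step 2 (Disjoint regions).* If $\Sigma_{z'}$ meets $\Sigma_z$, the norms at $z$ and $z'$ again differ by a factor of at most $4$, and $\|z'-z\|_z\le5s\le\frac12$. The $\|\cdot\|_z$-balls of radius $\rho/4$ around these points $z'$ are disjoint and lie in $E(z,1)$. There are therefore at most $(4/\rho)^d$ of them. Order $Z$ and remove from each simplex the earlier simplices that meet it. This gives disjoint regions with the same union.

*Step 3 (Tables).* Inscribe a regular simplex in the unit ball of $\|\cdot\|_{X(z)}$ centered at $X(z)$. Its inradius is $1/(n+1)$. By (B1), its $n+2$ vertices $(x^k,\check y^k)$ lie in $\mathcal K$. Choose witnesses $\check\alpha^k$ and $P(\check\alpha^k,\widetilde p^k)$ for (5).

Round $\check\alpha^k$ down to multiples of $\varepsilon$, obtaining $\alpha^k$. Round $U(P(\alpha^k,\widetilde p^k))$ down in the same way, obtaining $y^k$. This table satisfies the hypothesis of Lemma 1. By (3) and (5),
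$$y^k-|x^k-\alpha^k|\mathbf1\ \ge\ \check y^k-(2a+1)\varepsilon\mathbf1.\tag{8}$$

*Step 4 (Near-optimality).* For $\theta\in\Sigma_z\cap\Theta$, Lemma 2(iii) gives $\|X(\theta)-X(z)\|_{X(z)}\le4s<1/(n+1)$. Thus $X(\theta)=\sum_k\lambda_k(x^k,\check y^k)$ for some $\lambda\in\Delta_{n+2}$. Use this $\lambda$ in (4). The triangle inequality, (8) and Lemma 2(i) give
$$\underline V(\theta)\ge\langle\bar\beta,y(\theta)\rangle-(2a+1)\varepsilon\ge V(\theta)-(\nu+2a+1)\varepsilon.$$
Lemma 1 completes the proof. ∎

## 4 `Fair-Track`: learning under moving floors

A *specialist* $s$ consists of a region, a table, and rows $i^1,\dots,i^{n+2}$. It is *awake* when the current floors lie in its region, and then advises
$$f_s(\theta)=\sum_k\pi_k(\theta)e_{i^k}\in\Delta_m.$$
Let $\mathcal S$ contain all specialists at accuracy $\varepsilon_\star$, and one more that is always awake and advises the uniform distribution. For $T\ge m\ge2$, we have $|\mathcal S|\le T^C$, because $\varepsilon_\star\ge T^{-1/2}$.

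The algorithm combines the specialist update of Freund et al. (1997) with the importance weighting of Exp4 (Auer et al., 2002). It uses neither the barrier nor the opponent's actions.

> **Algorithm 1: `Fair-Track`**
>
> Set $\eta=\varepsilon_\star\sqrt{\log T}/m$ and give each specialist weight $1/|\mathcal S|$. In each round $t$:
>
> 1. Observe $\theta_t$. Let $\bar w_t$ be the weights of the awake specialists, normalized to sum to one.
> 2. Set $\widetilde p_t=\sum_s\bar w_t(s)f_s(\theta_t)$ and play $i_t\sim p_t=P(\alpha_t,\widetilde p_t)$.
> 3. Observe $r_t$ and form $\widehat l_t=\dfrac{(1-|\alpha_t|)(1-r_t)}{p_t(i_t)}\,e_{i_t}$.
> 4. Multiply the weight of each awake $s$ by $e^{-\eta\langle f_s(\theta_t),\widehat l_t\rangle}/Y_t$, where $Y_t=\sum_s\bar w_t(s)e^{-\eta\langle f_s(\theta_t),\widehat l_t\rangle}$.

For fixed $a,b$, region membership and (4) require only linear programs of constant size. The number of arithmetic operations is therefore polynomial in $T$.

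**Theorem 3 (Regret bound independent of $\ell$).** For $T\ge m\ge2$, `Fair-Track` satisfies $R_T^{\rm fair}\le CT\varepsilon_\star\sqrt{\log T}$.

*Proof.* *Step 1 (One specialist).* The update preserves total weight, so no weight exceeds $1$. Hence, for every $s$,
$$\sum_{t:\,s\text{ awake}}\big(-\eta\langle f_s(\theta_t),\widehat l_t\rangle-\log Y_t\big)\le\log|\mathcal S|.\tag{9}$$
Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and then Jensen's inequality, gives
$$\log Y_t\le-\eta\langle\widetilde p_t,\widehat l_t\rangle+\frac{\eta^2}2\sum_i\widetilde p_t(i)\widehat l_t(i)^2.\tag{10}$$

*Step 2 (Moments).* Let $\mathbb E_t$ condition on the history, $p_t$ and $q_t$. Since $p_t(i)\ge(1-|\alpha_t|)\widetilde p_t(i)$,
$$\mathbb E_t\sum_i\widetilde p_t(i)\widehat l_t(i)^2\le m.$$
For every awake $s$,
$$\mathbb E_t\langle\widetilde p_t-f_s(\theta_t),\widehat l_t\rangle=\big(P(\alpha_t,f_s(\theta_t))-p_t\big)^\top Aq_t.$$
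Indeed, both sides vanish if $|\alpha_t|=1$. Otherwise $p_t$ is positive on the supports of $f_s(\theta_t)$ and $\widetilde p_t$, and there $\mathbb E_t\widehat l_t(i)=(1-|\alpha_t|)(1-(Aq_t)_i)$.

*Step 3 (Summing over regions).* Take the regions and tables of Theorem 2, and choose any $n+2$ rows for each region. Exactly one of the resulting specialists, say $s(t)$, is awake in round $t$. Summing (9) over them and using (10) and Step 2 gives
$$\mathbb E\sum_t\big(P(\alpha_t,f_{s(t)}(\theta_t))-p_t\big)^\top Aq_t\le\frac{CK(\varepsilon_\star)\log T}{\eta}+\frac{\eta mT}2.$$
Average this inequality over the choices $i^k\sim\widetilde p^k$ in each region. Since $P$ is affine in its second argument, the comparator becomes the strategy of Theorem 2. Therefore
$$R_T^{\rm fair}\le CT\varepsilon_\star+\frac{CK(\varepsilon_\star)\log T}{\eta}+\frac{\eta mT}2.$$
Substituting (2) and the value of $\eta$ proves the claim. ∎

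If $\sqrt{m\ell T}<T\varepsilon_\star$, then $m\ell\le T$, and the learner can use optimism instead. Appendix C verifies that its $O(\sqrt{m\ell T\log T})$ bound holds under moving floors. This proves the upper bound in Theorem 1.

## 5 A matching lower bound

We construct a schedule that presents about $K(\varepsilon_\star)$ separate bandit problems inside one fixed matrix.

**Theorem 4 (Lower bound).** Under the hypotheses of Theorem 1, there are a schedule and a fixed sequence $q_t\in\mathcal G_{\beta_t}$ such that every learner, even one that knows both, has
$$R_T^{\rm fair}\ge c\min\{\sqrt{m\ell T},\,T\varepsilon_\star\}$$
on some matrix with Bernoulli rewards.

*Proof.* Write $\varepsilon=\varepsilon_\star$.

*Step 1 (Coordinates).* Choose a relative interior point $(\alpha^0,\beta^0)$ of $\Theta$ with $|\alpha^0|,|\beta^0|<1$. Choose $d$ of the $n$ coordinates that determine a point of $\operatorname{aff}\Theta$. Let $\xi(\alpha)$ and $\xi'(\beta)$ list the chosen coordinates of $\alpha-\alpha^0$ and $\beta-\beta^0$. Either list may be empty. Define
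$$\zeta(\theta)=\Big(\xi(\alpha),\ \frac{\xi'(\beta)}{1-|\beta|}\Big)\in\mathbb R^d.$$
Subscripts $\mathrm r$ and $\mathrm c$ will denote these two blocks of a vector in $\mathbb R^d$.

At $(\alpha^0,\beta^0)$, this map vanishes and has invertible derivative along $\mathcal T$. So, for some $\sigma\in(0,1)$, it has a Lipschitz inverse on $[0,\sigma]^d$ whose values lie in $\Theta$ and satisfy $|\alpha|,|\beta|\le1-\sigma$. Both $\sigma$ and the Lipschitz constant depend only on $\Theta$.

*Step 2 (Schedule).* Starting from $\Pi_0=1$, define
$$N_i=\Big\lfloor\min\big\{\varepsilon^{-1/2},(\Lambda/\Pi_{i-1})^{1/2}\big\}\Big\rfloor,\qquad\Pi_i=\Pi_{i-1}N_i\quad(1\le i\le d).$$
By induction, $N_i\ge1$ and $\Pi_i\le\Lambda$. Since $\Pi_i$ is nondecreasing, there is a $j$ such that the first term attains the minimum for $i\le d-j$ and the second attains it for $i>d-j$.

Rounding loses a factor of at most $2$. Thus $\Pi_{d-j}\ge2^{-(d-j)}\varepsilon^{-(d-j)/2}$, and $\Pi_i\ge\frac12\sqrt{\Lambda\Pi_{i-1}}$ for $i>d-j$. Iterating gives
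$$\Pi_d\ge2^{-d}K(\varepsilon).\tag{11}$$

Let $\delta=c_0\varepsilon$, where $c_0\le\sigma$ is a small constant, and consider the grid
$$\prod_{i=1}^d\{0,\ \delta N_i,\ \dots,\ (N_i-1)\delta N_i\}\subseteq[0,\sigma]^d.$$
If $L<\varepsilon$, it is a single point. Otherwise, visiting it in lexicographic order takes length at most
$$2\sum_i\Pi_{i-1}\delta N_i^2\le2d\delta\Lambda=2dc_0L.$$
For small enough $c_0$, the corresponding path in $\Theta$ has length at most $L$.

Put $Q=\operatorname{diag}(2/(\delta N_i^2))$. All grid points $\zeta$, and all grid points $\zeta'\ne\zeta$, satisfy
$$Q\zeta\in[0,2]^d,\qquad\tfrac12\langle\zeta-\zeta',Q(\zeta-\zeta')\rangle\ge\delta.\tag{12}$$

Let $I_*$ and $J_*$ be largest row and column groups, and set
$$K_0=\min\{\Pi_d,\lfloor|J_*|/4\rfloor,T\}.$$
Since $K(\varepsilon)\le T$ by (2), inequality (11) gives $K_0\ge c\min\{K(\varepsilon),\ell\}$. Keep the first $K_0$ grid points $\zeta^k$, with preimages $\theta^k=(\alpha^k,\beta^k)$. The schedule visits them in order, staying at each for a block of $\lfloor T/K_0\rfloor$ or $\lceil T/K_0\rceil$ rounds.

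*Step 3 (Core game).* There are $m_0=\lfloor|I_*|/4\rfloor\ge d+4$ core rows and $K_0$ core columns. Reserve one *steering row* for each coordinate of $\zeta_{\rm c}$. The other $m_1$ core rows are *candidates*, and $m_1\ge\max\{4,cm\}$. For $x\in\mathbb R^{m_0}$, let $\tau(x)$ be $8d/\sigma$ times the vector of its steering coordinates.

Choose candidates $i_1^\star,\dots,i_{K_0}^\star$ independently and uniformly, and put
$$\mu=\min\Big\{\delta,\sqrt{\frac{m_1K_0}{120T}}\Big\}.$$
For $(x,\alpha)\in\Delta_{m_0+a}$ and $(w,\beta)\in\Delta_{K_0+b}$, define
$$\Gamma=\langle\xi'(\beta),\tau(x)\rangle+\sum_kw_k\Big[\tfrac12\langle\zeta^k,Q\zeta^k\rangle-\langle(Q\zeta^k)_{\rm r},\xi(\alpha)\rangle-\langle\zeta^k_{\rm c},\tau(x)\rangle+\mu x(i_k^\star)\Big].$$
This function is affine on each of the two simplices. It therefore equals $(x,\alpha)^\top W(w,\beta)$, where $W$ lists its values at pairs of vertices. By (12), the entries of $W$ are bounded in absolute value by a constant $C_W\ge1$ depending only on $\Theta$. The only effect of $i_k^\star$ is to add $\mu$ to $W(i_k^\star,k)$.

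*Step 4 (Embedding).* Assign a vector $\phi_i\in\mathbb R^{m_0+a}$ to each of the $m$ rows. For each core row $u$, select a *live* row in $I_*$ with $\phi_i=e_u$ and a *mirror* row in $I_*$ with $\phi_i=-e_u$. These occupy at most half of $I_*$. Give every other row of $I_g$ the vector $\kappa_ge_{m_0+g}$, where $\kappa_g\in[1,2]$ makes the average of $\phi_i$ over $I_g$ equal to $e_{m_0+g}$.

Define live columns, mirror columns and vectors $\phi_j'\in\mathbb R^{K_0+b}$ in the same way. We identify core actions with their live copies. Set
$$A(i,j)=\frac12+\frac{\phi_i^\top W\phi_j'}{64C_W}+\frac18\big(\mathbf1\{i\text{ live}\}-\mathbf1\{j\text{ live}\}\big).$$
The middle term has absolute value at most $1/16$. Hence all entries lie in $[\frac14,\frac34]$, and for each player every live action weakly dominates every action that is not live.

When the free masses $x$ and $w$ are on live actions, the mean vectors are $\sum_ip_i\phi_i=(x,\alpha)$ and $\sum_jq_j\phi'_j=(w,\beta)$. The payoff is then $\Gamma/(64C_W)$ plus a term depending only on $\theta$.

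*Step 5 (Regret in one round).* At $\theta^k$, suppose the opponent puts all its free mass on live column $l$. Then
$$\frac{\Gamma}{1-|\beta^k|}=\tfrac12\langle\zeta^l,Q\zeta^l\rangle-\langle(Q\zeta^l)_{\rm r},\zeta^k_{\rm r}\rangle+\langle\zeta^k_{\rm c}-\zeta^l_{\rm c},\tau(x)\rangle+\mu x(i_l^\star).\tag{13}$$
For $l=k$, this is $v_k+\mu x(i_k^\star)$, where
$$v_k=\tfrac12\langle\zeta^k,Q\zeta^k\rangle-\langle(Q\zeta^k)_{\rm r},\zeta^k_{\rm r}\rangle.$$

By (12), the row player can arrange $\tau(x)=(Q\zeta^k)_{\rm c}$ with steering mass at most $\sigma/4$. Put the remaining free mass, at least $\frac34(1-|\alpha^k|)$, on $i_k^\star$. Expression (13) becomes
$$v_k+\tfrac12\langle\zeta^l-\zeta^k,Q(\zeta^l-\zeta^k)\rangle+\mu x(i_l^\star).$$
By (12) and $\mu\le\delta$, this is at least $v_k+\frac34\mu(1-|\alpha^k|)$ for every $l$. By dominance, it gives a lower bound on $V(\theta^k)$.

Our opponent puts its free mass on live column $k$ throughout block $k$. Write the learner's strategy as $p_t=P(\alpha^k,\widetilde p_t)$. Moving its free mass from non-live rows to a candidate other than $i_k^\star$ can only increase its payoff. Thus, in block $k$,
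$$V(\theta^k)-p_t^\top Aq_t\ge\frac{\mu(1-|\alpha^k|)(1-|\beta^k|)}{64C_W}\Big(\frac34-\widetilde p_t(i_k^\star)\Big).\tag{14}$$

*Step 6 (Information).* Fix $k$ and all $i_l^\star$ with $l\ne k$. Let $\mathbb P_i$ be the law of the whole interaction, including the learner's randomness, when $i_k^\star=i$. Let $\mathbb P_0$ be the law when the term $\mu x(i_k^\star)$ is deleted.

The corresponding matrices differ by at most $\mu$ in four entries. These are the entries where row $i$ or its mirror meets column $k$ or its mirror. They are disjoint for different $i$. The expected number of plays of these two columns is at most
$$\lceil T/K_0\rceil+2T/|J_*|\le\frac{5T}{2K_0}.$$
Bernoulli laws with means in $[\frac14,\frac34]$ that differ by at most $\mu$ have relative entropy at most $6\mu^2$. The chain rule therefore gives
$$\sum_i\operatorname{KL}(\mathbb P_0\|\mathbb P_i)\le15\mu^2T/K_0.$$
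By Pinsker's and Jensen's inequalities, for every $t$,
$$\frac1{m_1}\sum_i\mathbb E_i\widetilde p_t(i)\le\frac1{m_1}+\sqrt{\frac{15\mu^2T}{2m_1K_0}}\le\frac12.$$

Average (14) over the hidden candidates and sum over rounds. The average regret is at least
$$\frac{\sigma^2T\mu}{256C_W}\ge c\min\{T\varepsilon,\sqrt{mK_0T}\}\ge c\min\{T\varepsilon,\sqrt{m\ell T}\},$$
where the last step uses (2). Some choice of the candidates attains at least this average. ∎

**Remark 2 (Monotone schedules).** For $d=1$, the schedule above is monotone. An announced, gradual increase of one fairness level is therefore enough to force $T^{3/5}$ regret in large games.

## 6 Related work

**Fairness and learning in a fixed game.** Patil et al. (2021) study minimum-pull quotas in stochastic bandits. The game model and its affine parametrization are due to Akash and Gajane (2026). For regret against the value of an unconstrained game, O'Donoghue et al. (2021) analyze optimism. Maiti et al. (2023) obtain polylogarithmic bounds for $2\times2$ bandit games, and Zhang (2026) extends these to all finite games. Those polylogarithmic bounds concern a fixed benchmark and have constants that depend on the matrix.

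**Changing environments.** Besbes et al. (2014) establish the $T^{2/3}$ rate for bandits with a variation budget. Cardoso et al. (2019) and Zhang et al. (2022) study changing payoff matrices, and Sessa et al. (2020) study games with observed contexts. In our setting only announced linear constraints change. The resulting monotone structure is what makes the faster rates possible.

**Convex approximation.** Dudley (1974) and Bronshteyn and Ivanov (1975) obtain the exponent $d/2$ for approximating convex bodies in $\mathbb R^{d+1}$. It corresponds to the term $j=0$ in (1). Giesen et al. (2012) obtain the analogous $\varepsilon^{-1/2}$ bound for one-parameter concave solution paths. Covering by locally adapted ellipsoids follows Abdelkader and Mount (2018), and the pairing of primal and dual volumes is related to the area-sensitive bounds of Arya et al. (2012). The map $\Psi$ in Lemma 3 is a rescaled form of the parametrization of Minty (1962). To our knowledge, the length-sensitive bound of Proposition 1 and the resulting regret rates are new.

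## 7 Conclusion and future directions

We determined the minimax cost of moving fairness floors up to a factor $\sqrt{\log T}$. In large games with unit path length, the regret exponents are $3/5,\,7/11,\,15/23,\ldots$. They approach the drifting-game exponent $2/3$ as the number of adjustable levels grows.

Several questions remain. We do not know whether the logarithmic factor is necessary, and we have not optimized the dependence on the number of groups. The running time of `Fair-Track` is a polynomial of high degree, so it would be useful to construct its regions from data. Finally, our bounds are worst-case over matrices. A learner that adapts to the packing number of the actual game could do better on simple instances.

## A Auxiliary calculations for Corollary 1

By (2), the condition $\ell\ge K(\varepsilon_\star)$ is equivalent to $T\varepsilon_\star\le\sqrt{m\ell T}$. Considering $L\le\varepsilon$ and $L>\varepsilon$ separately gives
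$$K(\varepsilon)=\max\Big\{1,\ \min_jL^{1-2^{-j}}\varepsilon^{-1-(d-j-2)2^{-j-1}}\Big\},$$
with the convention $L^0=1$. Consequently,
$$\varepsilon_\star=\max\Big\{\sqrt{m/T},\ \min_j\varepsilon_j\Big\},\qquad\varepsilon_j=\Big(\frac{mL^{1-2^{-j}}}{T}\Big)^{1/(3+(d-j-2)2^{-j-1})}.$$

- For $d=1$, we have $\varepsilon_0=(m/T)^{2/5}$ and $\varepsilon_1=L^{1/5}(m/T)^{2/5}$.
- For $d=2$, we have $\varepsilon_0=(m/T)^{1/3}$, $\varepsilon_1=L^{2/11}(m/T)^{4/11}$ and $\varepsilon_2=L^{3/11}(m/T)^{4/11}$.
- For $L=1$, the denominator of the exponent is smallest at $j\in\{d-1,d\}$, where it equals $3-2^{-d}$.
- Every schedule has length at most $2T$. For $L=2T$ and $\varepsilon=\varepsilon_0=(m/T)^{2/(d+4)}$, we have $\Lambda\ge\varepsilon^{-(d+4)/2}$. The $j$th term of (1) is then at least $\varepsilon^{-d/2}$, because $2(1-2^{-j})\ge j2^{-j-1}$. Hence $K(\varepsilon_0)=\varepsilon_0^{-d/2}$ and $\varepsilon_\star=\varepsilon_0$.

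## B Proof of Lemma 2

By (6), the slice over $\alpha$ meets the interior of $\mathcal K$ for every $\theta\in\Omega$. Since $\Phi$ is a strictly convex barrier, $y(\theta)$ exists and is unique. It is $C^1$ by the implicit function theorem. The optimality condition has the form
$$\varepsilon\nabla\Phi(X(\theta))=(\chi(\theta),\bar\beta),\tag{15}$$
which defines $\chi(\theta)\in\mathbb R^a$. Let $\omega(\theta)$ be the orthogonal projection onto $\mathcal T$ of
$$\big(\chi(\theta),\ y_1(\theta)-y_0(\theta),\ \dots,\ y_b(\theta)-y_0(\theta)\big)+\varepsilon\theta,$$
and set
$$\|v\|_\theta^2=\|DX(\theta)v\|_{X(\theta)}^2+\|v\|^2.$$

*(i) Near-optimality.* Let $p^\star$ be optimal at $\theta\in\Theta$. Then $X'=(\alpha,U(p^\star))$ lies in $\mathcal K$. By (B3) and (15), $\langle\bar\beta,U(p^\star)-y(\theta)\rangle\le\nu\varepsilon$.

*(ii) Boundedness and derivative.* If $\chi\ne0$, then (6) shows that $X'=(\alpha+\chi/(2\|\chi\|),-2a\mathbf1)$ lies in $\mathcal K$. Thus (B3) gives
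$$\tfrac12\|\chi\|\le\nu\varepsilon+\langle\bar\beta,y(\theta)+2a\mathbf1\rangle\le C.$$
The other terms in $\omega$ are bounded by definition.

For $v=(v_\alpha,v_\beta)\in\mathcal T$, let dots denote derivatives in direction $v$. Put $H=\nabla^2\Phi(X(\theta))$ and $\bar v=(-\sum_gv_{\beta,g},\ v_\beta)$. Differentiating (15) gives $\varepsilon H\dot X=(\dot\chi,\bar v)$, where $\dot X=(v_\alpha,\dot y)$. Therefore
$$\varepsilon\dot X^\top H\dot X=\langle v_\alpha,\dot\chi\rangle+\sum_gv_{\beta,g}(\dot y_g-\dot y_0)=\langle v,D\omega(\theta)v\rangle-\varepsilon\|v\|^2,$$
which is the required identity.

*(iii) Stability.* Write $H$ in blocks according to the coordinates $(x,y)$. The differentiated condition includes $H_{yx}v_\alpha+H_{yy}\dot y=\bar v/\varepsilon$. Completing the square gives
$$\|v\|_\theta^2=\min_u\,(v_\alpha,u)^\top H(v_\alpha,u)+\varepsilon^{-2}\bar v^\top H_{yy}^{-1}\bar v+\|v\|^2.$$
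If $H$ is replaced by a matrix between $H/4$ and $4H$, each term changes by a factor of at most $4$. By (B2), it follows that
$$\|X(\theta')-X(\theta)\|_{X(\theta)}\le\tfrac12\quad\Longrightarrow\quad\tfrac12\|\cdot\|_\theta\le\|\cdot\|_{\theta'}\le2\|\cdot\|_\theta.\tag{16}$$

Now let $v=\theta'-\theta$ satisfy $\|v\|_\theta\le\frac1{10}$, and put $\theta_s=\theta+sv$ for $s\in[0,1]$. As long as $\|X(\theta_s)-X(\theta)\|_{X(\theta)}\le\frac12$, (B2) and (16) give
$$\Big\|\frac{\mathrm d}{\mathrm ds}X(\theta_s)\Big\|_{X(\theta)}\le2\|v\|_{\theta_s}\le4\|v\|_\theta\le\frac25.$$
The distance therefore cannot reach $\frac12$ for $s\le1$. Integrating proves the first inequality of (iii), and (16) proves the second. ∎

## C Optimism under moving floors

This is the argument of O'Donoghue et al. (2021), applied to the current strategy sets. Assume $T\ge\max\{2,m\ell\}$. Let $n_t(i,j)$ and $\widehat A_t(i,j)$ be the count and empirical mean before round $t$, with mean $0$ for unplayed entries. Put
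$$B_t(i,j)=\sqrt{\frac{2\log T}{\max\{1,n_t(i,j)\}}}.$$
In round $t$, play a maximin strategy of $\widehat A_t+B_t$ over $\mathcal F_{\alpha_t}\times\mathcal G_{\beta_t}$.

By the Azuma–Hoeffding inequality and a union bound over entries and counts, with probability at least $1-2T^{-2}$ we have $A\le\widehat A_t+B_t\le A+2B_t$ entrywise for all $t$. On this event,
$$V(\theta_t)\le p_t^\top(\widehat A_t+B_t)q_t\le p_t^\top Aq_t+2p_t^\top B_tq_t.$$
The complementary event contributes at most $1$ to the regret. Summing the bonuses entry by entry and using the Cauchy–Schwarz inequality gives
$$R_T^{\rm fair}\le1+2\,\mathbb E\sum_tB_t(i_t,j_t)\le1+2\sqrt{2\log T}\big(m\ell+2\sqrt{m\ell T}\big)\le C\sqrt{m\ell T\log T}.\qquad∎$$
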